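# Fast NML Computation for Naive Bayes Models by Double Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Normalized Maximum Likelihood* (NML) distribution is a basic tool of information-theoretic model selection, but its normalizing term is a sum over all possible data sets. Mononen and Myllymäki showed that for a discrete Naive Bayes model with fixed leaf variables and completely observed data, this term can be computed in $\mathcal O(n^2)$ exact arithmetic operations. Here $n$ is the data size, and the bound does not depend on the number of classes. We give a short, self-contained proof of their theorem, including its dependence on the leaves. Both recurrences in the algorithm are obtained by counting: one says that all classes have the same average size, and the other comes from cutting a path in a tree.

## 1 Introduction

The *Minimum Description Length* principle compares model classes by how well they compress the observed data. The code with the smallest worst-case regret is given by the *normalized maximum likelihood* distribution [10]. To use it, one has to add up the maximum likelihoods of exponentially many data sets.

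For the Naive Bayes model with $L$ classes and fixed leaves, Kontkanen et al. [6] evaluated this sum in $\mathcal O(n^2\log L)$ operations. Mononen and Myllymäki [7, Theorem 3] removed the dependence on $L$. Their proof takes a sum over class counts from [6], rewrites it as a power of a generating function, and derives the Miller formula for that power by differentiation. It also relies on a recurrence for multinomial variables [5], whose proof uses the functional equation of the Cayley tree function.

In this paper we prove the same theorem, for the same algorithm and with the same bounds, directly from the definition of NML. A symmetry argument, applied to the data sets themselves, replaces the first three steps. A bijection with no case distinctions replaces the tree function. The underlying ideas come from actuarial mathematics [2] and tree enumeration [1, 3], and we discuss them where they are used. The proofs assume no result from these or any other papers.

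## 2 The Problem

We write $[n]=\{1,\dots,n\}$ and put $0^0=1$. If a string $y\in[K]^n$ contains the value $a$ exactly $h_a$ times, its maximum likelihood under the multinomial model is

$$\hat P(y)=\prod_{a:\,h_a>0}\left(\frac{h_a}{n}\right)^{h_a}. \tag{1}$$

Indeed, for any probability vector $\theta$, the inequality of arithmetic and geometric means gives $\prod_{a:\,h_a>0}(n\theta_a/h_a)^{h_a}\le 1$, with equality at the relative frequencies. The *multinomial normalizing term* is

$$\mathcal C_{MN}(K,n)=\sum_{y\in[K]^n}\hat P(y). \tag{2}$$

A *Naive Bayes* model has a class variable $x_0\in[L]$ and leaf variables $x_i\in[K_i]$, $i=1,\dots,m$. It gives the vector $(x_0,\dots,x_m)$ the probability $P(x_0)\prod_i P(x_i\mid x_0)$. A data set $D$ of size $n$ is a sequence of $n$ such vectors, completely observed and modelled as independent. Writing $\hat P_{NB}(D)$ for its maximum likelihood, the NML distribution is $\hat P_{NB}(D)/\mathcal C_{NB}(L,n)$, where

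$$\mathcal C_{NB}(L,n)=\sum_{D\text{ of size }n}\hat P_{NB}(D) \tag{3}$$

is the *Naive Bayes normalizing term*. We omit $K_1,\dots,K_m$ from the notation. For $n=0$, both normalizing terms equal $1$.

The task is to compute (3). As in [7], the cost is the number of arithmetic operations, which we take to be exact operations on rational numbers.

## 3 Weights and the Naive Bayes

Call $n^n\hat P_{NB}(D)$ the *weight* of a data set $D$ of size $n$. The total weight of all such data sets is

$$W_L(n)=n^n\,\mathcal C_{NB}(L,n).$$

Let $h_c$ be the number of vectors of $D$ in class $c$, and let $y_{c,i}$ be the string of values that leaf $i$ takes in these vectors. The distributions $P(x_0)$ and $P(x_i\mid x_0=c)$ can all be optimized separately. By (1), the weight of $D$ is therefore

$$\prod_{c=1}^{L}\left(h_c^{h_c}\prod_{i=1}^m\hat P(y_{c,i})\right). \tag{4}$$

Thus *each class contributes a factor that depends only on its own contents, by the same rule for every class*. When there is just one class, we can sum over each leaf separately, which gives

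$$W_1(n)=n^n\prod_{i=1}^m\mathcal C_{MN}(K_i,n). \tag{5}$$

## 4 Symmetry of the Classes

The recurrence below is the instance of the Miller formula used in [7]. In actuarial mathematics the formula is known as De Pril's recursion for sums of independent, identically distributed variables [2]. From that setting we borrow the device of adding one extra summand and using symmetry. Here the extra summand is an extra class.

**Theorem 1.** *Let $L\ge1$, and put $v_k=W_1(k)/k!$ and $w_k=W_L(k)/k!$. Then $v_0=w_0=1$, and for $n\ge1$,*

$$w_n=\sum_{k=1}^n\left(\frac{(L+1)k}{n}-1\right)v_k\,w_{n-k}. \tag{6}$$

*Proof.* The empty data set has weight $1$, so $v_0=w_0=1$. Now consider data sets of size $n$ with $L+1$ classes. To specify one whose last class has size $k$, we choose the $k$ positions of that class, their leaf values, and a data set with $L$ classes on the other positions. By (4), these data sets have total weight

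$$p_k=\binom nk W_1(k)\,W_L(n-k)=n!\,v_k\,w_{n-k}. \tag{7}$$

Renaming the classes preserves weights, so all $L+1$ classes have the same weighted average size. Since the sizes add up to $n$, this average is $n/(L+1)$. In other words,

$$\sum_{k=0}^n\left(\frac{(L+1)k}{n}-1\right)p_k=0 .$$

Divide by $n!$. The term with $k=0$ becomes $-w_n$, which gives (6). □

## 5 Computation of the Naive Bayes Normalizing Term

By (5) and (6), it remains to compute the multinomial normalizing terms.

### 5.1 Recurrence Formula for the Multinomial Normalizing Term

The next recurrence is proved with generating functions in [5], and the same method gives a related recurrence in [8]. The numbers $n^n\mathcal C_{MN}(K,n)$ are values of the tree polynomials of Knuth and Pittel [4]. The case $K=1$ is also known as Lacasse's identity. It has proofs by a Hurwitz identity [12], by umbral calculus [11], and by the tree function [9].

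Closest to our argument is the proof of Chen, Peng and Yang [1] for $K=1$. They split a triply rooted tree into three doubly rooted trees, distinguishing four cases. We work with sequences of rooted trees, where a single rule covers every case and every $K$. Both the encoding of maps by such sequences and the idea of cutting along a path come from Joyal's proof of Cayley's formula [3].

**Theorem 2.** *For all integers $K\ge1$ and $n\ge0$,*

$$\mathcal C_{MN}(K+2,n)=\mathcal C_{MN}(K+1,n)+\frac nK\,\mathcal C_{MN}(K,n). \tag{8}$$

*Proof.* A *$K$-arrangement* is a sequence of rooted trees whose vertex sets partition $[n]$, divided by $K-1$ bars into $K$ compartments. Compartments may be empty, and the children of a vertex are unordered. Let $M_K$ be the number of $K$-arrangements.

A compartment with a given set $S$ of $h$ vertices can be filled in $h^h$ ways. To see this, take a sequence of trees on $S$ with roots $r_1,\dots,r_j$, from left to right. Map the $i$th smallest root to $r_i$, and map each non-root to its parent. Every map $S\to S$ arises exactly once: the roots are the points on its cycles, the permutation of these points gives their order, and the remaining arrows form the trees. Assigning the vertices to compartments amounts to choosing a string $y\in[K]^n$, so (1) and (2) give

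$$M_K=\sum_{y\in[K]^n}\ \prod_{a=1}^K h_a^{h_a}=n^n\,\mathcal C_{MN}(K,n).$$

Now take a $K$-arrangement with one marked vertex. Let $u_1,\dots,u_t$, where $t\ge1$, be the path from the marked vertex to the root of its tree $T$. Deleting the edges of this path splits $T$ into trees $T_1,\dots,T_t$, rooted at $u_1,\dots,u_t$. Put them in the place of $T$, between two new bars:

$$\cdots\ T\ \cdots\qquad\longmapsto\qquad\cdots\ \big|\ T_1\ T_2\ \cdots\ T_t\ \big|\ \cdots$$

The result is a $(K+2)$-arrangement with a distinguished compartment, which is nonempty and is neither the first nor the last. Conversely, given any such compartment, make each of its roots except the last a child of the next root, mark the first root, and erase the two enclosing bars. These operations undo each other.

The distinguished compartment has $K$ possible positions. A given position is empty in exactly $M_{K+1}$ of the $(K+2)$-arrangements, as we see by erasing one of its two bars. Hence

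$$n\,M_K=K\,(M_{K+2}-M_{K+1}).$$

Dividing by $Kn^n$ gives (8). □

### 5.2 The Algorithm

We can now prove the main theorem of [7]. Let $K_{\max}=\max_i K_i$.

**Theorem 3 (Mononen and Myllymäki).** *For all positive integers $n,m,L,K_1,\dots,K_m$, the following steps compute $\mathcal C_{NB}(L,k)$ exactly for every $k=0,\dots,n$.*

1. *For $0\le k\le n$, evaluate $\mathcal C_{MN}(2,k)=k^{-k}\sum_{h=0}^k\binom kh h^h(k-h)^{k-h}$.*
2. *Starting from these values and $\mathcal C_{MN}(1,k)=1$, tabulate $\mathcal C_{MN}(K,k)$ for $K\le K_{\max}$ by (8).*
3. *Form $v_k=\frac{k^k}{k!}\prod_{i=1}^m\mathcal C_{MN}(K_i,k)$ for $0\le k\le n$.*
4. *Set $w_0=1$ and obtain $w_1,\dots,w_n$ in turn from (6). The numbers $w_0,\dots,w_n$ are the first $n+1$ coefficients of $\left(\sum_{k=0}^n v_kz^k\right)^L$.*
5. *Return $\frac{k!}{k^k}\,w_k$ for $0\le k\le n$.*

*The number of arithmetic operations is $\mathcal O(n^2+nK_{\max}+nm)$, independently of $L$. In particular, it is $\mathcal O(n^2)$ for fixed leaf variables.*

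*Proof.* Step 1 is (2) with the binary strings grouped by their counts. Step 2 is correct by Theorem 2. Step 3 yields $v_k=W_1(k)/k!$ by (5), so step 4 yields $w_k=W_L(k)/k!$ by Theorem 1. Step 5 therefore returns $\mathcal C_{NB}(L,k)$.

For the additional claim in step 4, sum (7) over the size of the last class. For every data size $j$ this gives

$$\frac{W_{L+1}(j)}{j!}=\sum_{k=0}^j v_k\,\frac{W_L(j-k)}{(j-k)!}.$$

This is the rule for multiplying polynomials, so the claim follows by induction on $L$.

All the numbers $k!$ and $k^k$ with $k\le n$ can be tabulated in $\mathcal O(n^2)$ operations. The five steps then take $\mathcal O(n^2)$, $\mathcal O(nK_{\max})$, $\mathcal O(nm)$, $\mathcal O(n^2)$ and $\mathcal O(n)$ operations. □

## 6 Concluding Remarks

We derived the algorithm of [7] from the definition of NML by two double-counting arguments. The algorithm and its recurrences were known, and the contribution is the simpler proof. It needs no differentiation of power series, tree function, Lagrange inversion or Abel-type identity. The power form of the generating function, on which the original proof is built, appears only as a by-product and is not used to show that the output is correct.

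As in [7], the bound counts arithmetic operations rather than bit operations. Since (6) can have terms of both signs, the warning given there about fixed-precision arithmetic still applies.

## References

[1] W. Y. C. Chen, J. F. F. Peng, and H. R. L. Yang. Decomposition of triply rooted trees. arXiv:1212.6468.

[2] N. De Pril. Recursions for convolutions of arithmetic distributions. *ASTIN Bulletin*, 15(2), 1985.

[3] A. Joyal. Une théorie combinatoire des séries formelles. *Advances in Mathematics*, 42:1–82, 1981.

[4] D. E. Knuth and B. Pittel. A recurrence related to trees. *Proceedings of the American Mathematical Society*, 105(2):335–349, 1989.

[5] P. Kontkanen and P. Myllymäki. A linear-time algorithm for computing the multinomial stochastic complexity. *Information Processing Letters*, 103(6):227–233, 2007.

[6] P. Kontkanen, P. Myllymäki, W. Buntine, J. Rissanen, and H. Tirri. An MDL framework for data clustering. In P. Grünwald, I. J. Myung, and M. Pitt, editors, *Advances in Minimum Description Length: Theory and Applications*. MIT Press, 2005.

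[7] T. Mononen and P. Myllymäki. Fast NML computation for Naive Bayes models. In *Proceedings of the 10th International Conference on Discovery Science*. Springer, 2007.

[8] D. Nicorici, O. Yli-Harja, and J. Astola. Stochastic complexity of vectors containing cluster structure. In *Proceedings of NSIP 2007*, pages 164–169, 2007. Also arXiv:2609.00084.

[9] H. Prodinger. An identity conjectured by Lacasse via the tree function. arXiv:1301.3669.

[10] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23:3–17, 1987.

[11] Y. Sun. Another simple proof of an identity conjectured by Lacasse. arXiv:1301.0679.

[12] M. Younsi. Proof of a combinatorial conjecture coming from the PAC-Bayesian machine learning theory. arXiv:1209.0824.
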